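# Parity programs over a finite monoid are low-degree decision lists whenever their VC-dimension is polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite monoid $M$ and a prime $p$. We consider bounded-width branching programs, of any length, whose transitions lie in $M$ and whose instructions test linear equations modulo $p$. We prove, with no complexity assumption, that exactly one of two things happens. Either every such program is equivalent to a decision list whose tests are constant-degree polynomials modulo $p$, and the class is learnable in polynomial time in the mistake-bound model. Or the class has VC-dimension $2^{n^{\Omega(1)}}$. The multiplication table of $M$ determines in polynomial time which case holds. The second case uses the modular tests; we do not classify programs that read one variable at a time.

*Keywords:* Machine learning theory, decision lists, branching programs, VC-dimension, finite monoids

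## 1. Introduction

Blum [3] showed that the rank-$r$ decision trees of Ehrenfeucht and Haussler [6] are contained in the $r$-decision lists of Rivest [15]. One simple algorithm therefore learns both classes, even on-line. Similar containments were later used for width-two branching programs [4] and for programs over certain monoids [9]. It is natural to ask how far this method reaches, and whether it misses any learnable class of the same kind.

In this paper we answer both questions for finite-state computation with parity queries, and more generally with linear queries modulo a prime. The method misses nothing. If the programs over a finite monoid are not all low-degree decision lists, then their VC-dimension is $2^{n^{\Omega(1)}}$, so no algorithm, however slow, learns them from a number of examples polynomial in $n$. Indeed, with queries of some constant degree they compute every Boolean function. The VC-dimension gap also holds for each regular language separately. These statements allow programs of any length. For programs of polynomial length, the same division separates the learnable classes from the hard ones, assuming local pseudorandom generators with polynomial stretch.

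Programs over monoids grew out of the work of Barrington [1]. Barrington, Straubing and Thérien [2] showed that programs over a group compute all Boolean functions exactly when the group is not nilpotent. Tesson and Thérien [16] studied this property for monoids and observed that it appears to be dual to having polynomial-length programs. Our theorem gives such a duality for modular queries, with VC-dimension in place of length.

The closest work on learning is by Gavaldà, Tesson and Thérien [7,8,9]. In [8], bounded-rank trees are identified with programs over the monoid class **DA**. In [9], several learnable classes of monoids are found, and it is argued that extending the techniques seems to require new circuit lower bounds or an algorithm for DNF. Our containment builds on this work and on the familiar two-sided scan used for **DA**. Our criterion resembles the procedure of Margolis, Sapir and Weil [13] for computing pro-$p$ closures. The main new ingredient is the converse in Section 3, which turns every failure of the criterion into universal computation, even in monoids without nontrivial subgroups.

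### 1.1. Definitions

Fix a prime $p$ and a finite monoid $M$. All polynomials are over $\mathbb F_p$, and "constant" means depending only on $M$ and $p$.

A *program* $\Pi$ is a sequence of instructions $(P,a)$, where $P$ is a polynomial and $a\in M$. On input $x$ the instruction yields $a$ if $P(x)=0$, and yields $1$ otherwise. The value $\Pi(x)$ is the product of the yields, in order. The *degree* of $\Pi$ is the largest degree of its polynomials, and its *length* is the number of instructions. Together with a set $F\subseteq M$, the program computes the concept "$\Pi(x)\in F$."

Let $\mathcal C_n(M)$ be the class of concepts on $\{0,1\}^n$ computed by programs of degree at most 1. For $p=2$ these programs make parity queries. Ordinary programs, which query single variables, are a special case.

A *decision list of degree $d$* is a sequence of items "$P_i(x)\ne0\Rightarrow b_i$," where $\deg P_i\le d$, $b_i\in\{0,1\}$, and the last polynomial is $1$. Its value is given by the first item that applies. Every $d$-decision list is such a list.

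A leaf has *rank* 0. A tree whose two subtrees have ranks $r_0,r_1$ has rank $r_0+1$ if $r_0=r_1$, and $\max(r_0,r_1)$ otherwise. Replacing the leaves of a tree of rank at most $r$ by trees of rank at most $r'$ gives a tree of rank at most $r+r'$. We use Blum's theorem [3]: *every decision tree of rank $r$ is equivalent to a decision list whose terms have at most $r$ literals.*

Elements $q,q'\in M$ are *$\mathcal R$-equivalent* if $qM=q'M$, and *$\mathcal L$-equivalent* if $Mq=Mq'$. We think of an $\mathcal R$-class $R$ as a set of states. Any state of $R$ can be taken to any other by right multiplication, and a product that leaves $R$ never returns. We also use a standard fact about finite monoids [14]: if $qa$ is not $\mathcal R$-equivalent to $q$, then $MqaM\subsetneq MqM$.

Let $\theta$ be an equivalence relation on $R$. A function $h:R\to\mathbb F_p$ is a *$\theta$-potential* if
$$h(qa)-h(q)=h(q'a)-h(q')\qquad\text{whenever } q\,\theta\,q' \text{ and } qa,\,q'a\in R .$$
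Let $\theta_0$ have a single class. Let $\theta_{i+1}$ relate $q$ and $q'$ when $\theta_i$ does and every $\theta_i$-potential agrees on them. The sequence stabilizes within $|R|$ rounds, and we write $\sim$ for its limit. Thus every $\sim$-potential is constant on each $\sim$-class. Doing this in every $\mathcal R$-class defines $\sim$ on $M$.

We call $M$ *transparent* if the following hold whenever $q\sim q'$, both in $M$ and in the opposite monoid $M^{\mathrm{op}}$ (where products are reversed).

- **(T1)** For every $a$, the product $qa$ stays in the $\mathcal R$-class of $q$ if and only if $q'a$ does.
- **(T2)** If $q$ and $q'$ are $\mathcal L$-equivalent, then $q=q'$.

Potentials are the solutions of a linear system, so transparency can be tested in time polynomial in $|M|$.

For example, in a group $G$ the classes of $\theta_i$ are the cosets of $G_i$, where $G_0=G$ and $G_{i+1}=G_i^p[G_i,G_i]$. So a group is transparent exactly when it is a $p$-group. For an example without subgroups, take the order-preserving partial injections of $\{1,2,3\}$, and the $\mathcal R$-class of maps with domain $\{1\}$. The maps $(1\mapsto1,\,2\mapsto3)$ and $(1\mapsto2,\,3\mapsto3)$ force every $\theta_0$-potential to be constant, and (T1) fails for every $p$.

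## 2. The containment theorem

We begin with two facts about $\sim$ that hold in every finite monoid.

**Lemma 1.** *If $q\sim q'$ lie in the $\mathcal R$-class $R$ and $qa,q'a\in R$, then $qa\sim q'a$.*

**Proof.** We show $qa\,\theta_i\,q'a$ by induction on $i$; the case $i=0$ is trivial. A $\theta_i$-potential $h$ has $h(q)=h(q')$, and has equal increments under $a$ at $q$ and at $q'$. Hence $h(qa)=h(q'a)$, which gives the inductive step. $\square$

**Lemma 2.** *There is a constant $d_0$ with the following property. Let $\Pi$ have degree at most $e$, let $s$ lie in the $\mathcal R$-class $R$, and let $K\subseteq R$ be a $\sim$-class. Then some polynomial of degree at most $d_0e$ equals the indicator of "$s\Pi(x)\in K$" at every $x$ with $s\Pi(x)\in R$.*

**Proof.** We prove the statement for the classes of $\theta_i$, by induction on $i$. For $i=0$ use the polynomial $1$.

Let the instructions be $(P_t,a_t)$. Let $I_{K,t}$ be the polynomial given by the inductive hypothesis for the $\theta_i$-class $K$ and the first $t$ instructions. For a $\theta_i$-potential $h$, let $\gamma(K,a)$ be the common value of $h(qa)-h(q)$ over $q\in K$ with $qa\in R$, or $0$ if there is no such $q$.

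If $s\Pi(x)\in R$, then all intermediate states lie in $R$, and so
$$h(s\Pi(x))=h(s)+\sum_t\bigl(1-P_t(x)^{p-1}\bigr)\sum_K\gamma(K,a_t)\,I_{K,t-1}(x).$$
The right side has degree $O(e)$, whatever the length of $\Pi$. The $\theta_{i+1}$-class of a state is determined by its $\theta_i$-class and the values of a basis of the potentials. It is therefore a function of at most $2|R|$ polynomials of degree $O(e)$, and the indicator of each class again has degree $O(e)$. There are at most $|R|$ rounds. $\square$

The idea of the containment is that a running product leaves its $\mathcal R$-class only a constant number of times. By (T1) and Lemma 2, the next such time can be found by a sequence of polynomial tests that stops at the first positive answer. Such a sequence is a tree of rank at most 1.

**Theorem 3.** *If $M$ is transparent, there is a constant $d$ such that every concept computed by a program of degree at most $e$ has a decision list of degree at most $de$.*

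**Proof.** Consider decision trees whose nodes ask whether a polynomial of degree at most $(d_0+p-1)e$ vanishes. Here $d_0$ is chosen to serve for both $M$ and $M^{\mathrm{op}}$. Put $\operatorname{depth}(a)=|M|-|MaM|$. We claim that for each $j$ there is a constant $\rho_j$ such that every program $\Pi$ of degree at most $e$ has a tree of rank at most $\rho_j$ that outputs $\Pi(x)$ whenever $\operatorname{depth}(\Pi(x))\le j$. For $j=-1$ this is vacuous, with $\rho_{-1}=0$.

Let $j\ge0$ and suppose $\operatorname{depth}(\Pi(x))\le j$. Let $s_t$ be the product of the first $t$ yields, with $s_0=1$. Call $t$ a *drop* if $s_t$ is not $\mathcal R$-equivalent to $s_{t-1}$. There are fewer than $|M|$ drops.

Suppose the tree knows a position $t_0$ and the value $s_{t_0}$, starting with $t_0=0$. It asks, for $t=t_0+1,t_0+2,\dots$, whether $t$ is a drop, and stops at the first one. Given that no drop has occurred since $t_0$, condition (T1) says that the answer depends only on the $\sim$-class of $s_{t-1}$ and on whether $P_t(x)=0$. By Lemma 2, applied to the instructions between $t_0$ and $t$, each question is one test of the allowed degree. So this search has rank at most 1.

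If a drop $t$ is found, then $\operatorname{depth}(s_{t-1})<\operatorname{depth}(s_t)\le j$. By induction, a tree of rank at most $\rho_{j-1}$ finds $s_{t-1}$. This gives $s_t=s_{t-1}a_t$, and we repeat with $t_0=t$. If no drop is found, Lemma 2 lets a tree of rank at most 1 find the $\sim$-class of $\Pi(x)$. We cut the procedure off after $|M|$ searches, so its rank is at most $|M|(\rho_{j-1}+2)$.

Now run the same procedure from right to left, in $M^{\mathrm{op}}$. This determines the $\mathcal L$-class of $\Pi(x)$. By (T2), the $\sim$-class and the $\mathcal L$-class together determine $\Pi(x)$. The claim follows with $\rho_j=2|M|(\rho_{j-1}+2)$.

Take $j=|M|$, and relabel the leaves according to the accepting set. Treating each test as a Boolean variable, Blum's theorem gives an equivalent list whose terms are conjunctions of at most $\rho_{|M|}$ tests or negated tests. The indicator of each term is a polynomial of degree $O(e)$. $\square$

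These lists are learned by the nested-difference method of Helmbold, Sloan and Warmuth [11]. We include the argument for completeness.

**Corollary 4.** *If $M$ is transparent, then $\mathcal C_n(M)$ is learnable on-line with $n^{O(1)}$ mistakes and $n^{O(1)}$ time per example, regardless of the length of the target program.*

**Proof.** Let $\phi(x)\in\mathbb F_p^{\nu}$ list the multilinear monomials of degree at most $d$, so that $\nu\le(n+1)^d$. The tests of the target list are linear forms in $\phi(x)$. Delete each test that lies in the span of earlier ones. Then insert zero tests so that item $i$ has label $i\bmod2$. At most $2\nu$ items result. Let $V_i$ be the common kernel of the first $i$ tests.

The learner keeps subspaces $U_1,\dots,U_{2\nu}$, initially zero. On input $x$ it finds the least $i$ with $\phi(x)\notin U_i$ and predicts $i\bmod2$. After a mistake it enlarges $U_i$ to include $\phi(x)$.

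We have $U_i\subseteq V_i$ throughout. Indeed, $\phi(x)\in U_{i-1}\subseteq V_{i-1}$ shows that no item before the $i$th applies to $x$, and a mistake shows that the $i$th does not apply either. Since some item applies to every $x$, the index $i$ always exists. Each mistake increases $\sum_i\dim U_i$, so there are at most $2\nu^2$ mistakes. $\square$

## 3. The converse

Lemma 2 says that polynomials can follow a state up to $\sim$. We now show that within a $\sim$-class a program can change the state of a single input and restore all the others. The difficulty is that an instruction acts on many inputs at once, and none of them may leave the $\mathcal R$-class.

Fix an $\mathcal R$-class $R$. We first solve a puzzle of constant size. Each point of $\mathbb F_p^c$ holds a state of $R$. A *line move* chooses an affine line whose states all lie in one $\sim$-class, and multiplies them on the right by one element of $M$ that keeps them all in $R$.

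**Lemma 5.** *There is a constant $c$ such that, for all $o\sim o_1\sim o_2$ in $R$, line moves in $\mathbb F_p^c$ lead from the configuration with $o_1$ at the origin and $o$ elsewhere to the one with $o_2$ at the origin and $o$ elsewhere.*

**Proof.** A solution in one dimension works in any larger dimension, so we may treat each triple separately. We use the space $\mathbb F_p\times\mathbb F_p^2\times\mathbb F_p^m$, with $m$ chosen below.

A *column* is a line in the direction of the first coordinate. Its *head* is its point with first coordinate 0. The other points of a column will always share one state, $\sim$-equivalent to that of the head. The column is *level* if the head has that state too.

We use two operations. The first multiplies a whole column by an element of $M$; in particular, a level column can be put in any state of $R$. The second is a *push of type $(q,q')$*, where $q\sim q'$. It takes a line of $\mathbb F_p^2\times\mathbb F_p^m$ along which all heads have state $q$, and changes these heads to $q'$.

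*Scripts.* A level column can undergo any of the following sequences of pushes and end level:
$$(q,q'),\ (q',q);\qquad\quad (q,q'),\ (q',q''),\ (q'',q);\qquad\quad (q,q'),\ (q'a,qa).$$
Here $q\sim q'\sim q''$, and in the last sequence $qa,q'a\in R$, so that $qa\sim q'a$ by Lemma 1. In each case the column is first put in state $q$. In the last case it is also multiplied by $a$ between the two pushes. Call these sequences *scripts*.

Let $A$ be the abelian group generated by the types, subject to the relations that each script sums to zero. We claim that every homomorphism $\chi:A\to\mathbb F_p$ is zero. Choose a base state $b$ in each $\sim$-class, and put $h(q)=\chi(b,q)$ for $q$ in that class. The first two kinds of script give $\chi(q,q')=h(q')-h(q)$. The third then says that $h$ is a $\sim$-potential. So $h$ is constant on classes, and $\chi=0$. As $A$ is finitely generated, it is finite, of some order $N$ prime to $p$.

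*Absorbing $N$ pushes.* For $v\in\mathbb F_p^2$ and $\epsilon\in\{0,1\}^m$, the *cell* $(v,\epsilon)$ consists of the columns $(v,y)$ for which $y$ has support $\epsilon$. We treat all columns of a cell alike. The cell $(v,0)$ is a single column, called a *center*. For fixed $v$, two cells adjacent in the cube $\{0,1\}^m$ form a disjoint union of lines. So we can push along any edge of the cube.

We construct a procedure on the cells with a fixed $v$. In it the center undergoes $N$ pushes of type $(o_2,o_1)$, at times of our choosing, and no other operation. All other cells begin and end level in state $o$.

Since $N\cdot(o_2,o_1)=0$ in $A$, there are finite multisets of scripts $S^+$ and $S^-$ such that
$$N\cdot(o_2,o_1)+\sum S^+=\sum S^-$$
in the free abelian group on the types. Match the pushes on the left with pushes of the same type on the right.

Give each script of $S^+$ two private coordinates of the cube, each script of $S^-$ one, and each matched pair one. This defines $m$. Place each script at the vertex supported on its private coordinates, and assign the $N$ extra pushes to the center. For each matched pair, join its two owners by a path: switch on the pair's coordinate, switch off the coordinates of the first owner, switch on those of the second, and switch off the pair's coordinate. These paths have disjoint interiors, which avoid all owners. Each has odd length at least 3.

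If the pair has type $(q,q')$, label the edges of its path alternately $(q,q')$ and $(q',q)$. Both end edges then have type $(q,q')$. An interior cell meets one edge of each type. It can take them in either order and end level, provided it is put in the appropriate state just before the first.

Now push along the $N$ edges at the center when required. After the last of these, run each script along its own edges. Then push along all remaining path edges. Every cell other than the center is now level, and we return it to state $o$. This is the desired procedure.

*Isolating the origin.* The $p+1$ lines through $0$ in $\mathbb F_p^2$ cover $0$ exactly $p+1$ times and each other point once. Add $N-1$ copies of a partition of the plane into parallel lines. Then repeat the whole collection $j\ge1$ times, where $jp\equiv1\pmod N$. The resulting list of lines covers $0$ a number of times congruent to 1 modulo $N$, and every other point a multiple of $N$ times.

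Put the centers with $v\ne0$ in state $o_1$. The head of the center with $v=0$ is the origin, and is already in state $o_1$. For each line of the list, push with type $(o_1,o_2)$ on the centers along it. Then return each of these heads to $o_1$ by the next push of its absorbing procedure. Omit only the return that would follow the last visit to $v=0$.

Every center makes a multiple of $N$ returns, so every procedure that is started is completed. Finally put the centers with $v\ne0$, which are level, back in state $o$. $\square$

Lemma 5 gains one dimension: it moves a point using only lines. The next lemma repeats this gain indefinitely without raising the degree. We add one variable at a time. The new inputs will follow a low-degree *shadow* of the computation, and Lemma 5 will adjust them before and after each step.

**Lemma 6.** *There is a constant $D$ such that, for all $o\sim o'$ in $R$ and all $k$, some program $\Pi_k$ on $\mathbb F_p^k$, of degree at most $D$ and length $2^{O(k)}$, satisfies*
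$$o\,\Pi_k(0)=o',\qquad o\,\Pi_k(x)=o\quad\text{for all }x\ne0 .$$

**Proof.** Take $c$ from Lemma 5. Fix a constant $w$ and a surjection $B:\mathbb F_p^w\to R$ with $B(0)=o$.

A *position* on $\mathbb F_p^k$ gives each point $x$ a state $s(x)\in R$ and a shadow $Z(x)\in\mathbb F_p^w$, with $s(x)\sim B(Z(x))$. The point is *clean* if $s(x)=B(Z(x))$.

A *step* is a tuple $(Y,\zeta,a,\lambda)$. Here $Y=\pi^{-1}(0)$ for an affine map $\pi:\mathbb F_p^k\to\mathbb F_p^c$, while $\zeta,\lambda\in\mathbb F_p^w$ and $a\in M$. The step is allowed if

- every $x\in Y$ with $Z(x)\ne\zeta$ is clean, and
- every $x\in Y$ with $Z(x)=\zeta$ has $s(x)a\in R$ and $s(x)a\sim B(\zeta+\lambda)$.

It adds $\lambda$ to the shadow of every point of $Y$. Points of the first kind are given the state that keeps them clean. Points of the second kind have their state multiplied by $a$. Nothing outside $Y$ changes.

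We claim that, starting from $s\equiv o$ and $Z\equiv0$, a sequence of $2^{O(k)}$ steps changes the state of the origin to $o'$ and restores all other states and all shadows.

The claim implies the lemma. At any time the shadow is a sum of terms $\lambda\mathbf 1_Y$. So its coordinates are polynomials of degree at most $c(p-1)$, however many steps have been made. A step is carried out by $p^w$ instructions, one for each $\eta\in\mathbb F_p^w$. The instruction for $\eta$ tests "$x\in Y$ and $Z(x)=\eta$," where $Z$ is the shadow before the step. It yields $a$ if $\eta=\zeta$, and otherwise an element taking $B(\eta)$ to $B(\eta+\lambda)$. Each input passes at most one of these tests, and each test has degree at most
$$D=c(p-1)\bigl(1+w(p-1)\bigr).$$

We prove the claim by induction on $k$. For $k=0$, one step with $\zeta=\lambda=0$ and $oa=o'$ suffices. For the inductive step, write the points of $\mathbb F_p^{k+1}$ as $(x,z)$. We need the following operation.

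*Slice operation.* Let $Y=\pi^{-1}(0)\subseteq\mathbb F_p^k$ be as above. Suppose that the slice $z=z_0$ has shadow $Z$. Suppose that all its points are clean, except possibly those with $x\in Y$ and $Z(x)=\eta$, which all have one state $q_1\sim B(\eta)$. If $q_2\sim q_1$, then a constant number of steps changes the state of these points to $q_2$ and restores everything else.

To do this, play the puzzle of Lemma 5 for the triple $B(\eta),q_1,q_2$. Let $\sigma(u)$ be the current state of $u\in\mathbb F_p^c$ in the puzzle. For each $\sim$-class $K\subseteq R$, choose $\kappa(K)$ with $B(\kappa(K))\in K$, taking $\kappa(K)=\eta$ for the class of $B(\eta)$. Put
$$\Lambda(u)=\kappa(\text{class of }\sigma(u))-\eta .$$
With $Z$ still denoting the original shadow, we maintain three conditions on the slice:

1. The shadow of $(x,z_0)$ is $Z(x)+\Lambda(\pi(x))$.
2. If $Z(x)=\eta$, its state is $\sigma(\pi(x))$.
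3. If $Z(x)\ne\eta$, it is clean.

They hold at the start, when $\Lambda\equiv0$.

Suppose the puzzle multiplies a line $\ell$ by $b$. The states on $\ell$ lie in one class $K$, and by Lemma 1 they move into one class $K'$. The set
$$Y'=\{(x,z_0):\pi(x)\in\ell\}$$
is defined by $(c-1)+1=c$ affine equations. On $Y'$, the current shadow equals $\kappa(K)$ exactly when $Z(x)=\eta$. Hence the step $(Y',\kappa(K),b,\kappa(K')-\kappa(K))$ is allowed and preserves the three conditions. When the puzzle ends, $\Lambda\equiv0$ again, and the operation is complete.

*The simulation.* We run the sequence for $\mathbb F_p^k$ on the slice $z=0$. Between its steps, all other slices will be clean and will have the same shadow as that slice. This is true initially.

Let the next step be $(Y,\zeta,a,\lambda)$. If no $x\in Y$ has $Z(x)=\zeta$, simply make the step $(Y\times\mathbb F_p,\zeta,a,\lambda)$. Otherwise let $q$ be the state of one such point in the slice $z=0$. Then $q\sim B(\zeta)$ and $qa\sim B(\zeta+\lambda)$. Proceed in three stages.

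- In each slice $z\neq0$, use the slice operation to move the points of $Y$ with shadow $\zeta$ from $B(\zeta)$ to $q$.
- Make the step $(Y\times\mathbb F_p,\zeta,a,\lambda)$, which is now allowed.
- In each slice $z\ne0$, the only points that may fail to be clean are those of $Y$ with new shadow $\zeta+\lambda$, and they have state $qa$. Use the slice operation to move them to $B(\zeta+\lambda)$.

Each old step has been replaced by a constant number of new ones. At the end the slice $z=0$ is as required. The other slices are clean with shadow 0, and so have state $o$. $\square$

**Theorem 7.** *Suppose $M$ is not transparent. There is a constant $D$ such that any union of $t\ge1$ disjoint sets, each defined by at most $k$ affine equations, is computed by a program of degree at most $D$ and length $t\cdot2^{O(k)}$. In particular, every Boolean function on $\{0,1\}^k$ is computed by a program of degree at most $D$ and length $2^{O(k)}$.*

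**Proof.** Programs over $M$ and over $M^{\mathrm{op}}$ compute the same concepts, by reversal. So we may assume that (T1) or (T2) fails in $M$, for states $o\sim o'$ in an $\mathcal R$-class $R$.

Let the sets be $S_1,\dots,S_t$. Substituting the equations of $S_i$ into Lemma 6 gives a program $\Gamma_i$ that takes $o$ to $o'$ on $S_i$ and fixes $o$ elsewhere. The instruction $(0,a)$ always yields $a$, and we abbreviate it by $a$.

Suppose (T2) fails. Then $o'\ne o$ and $o'=go$ for some $g$, so anything that fixes $o$ on the right also fixes $o'$. The program $o\,\Gamma_1\cdots\Gamma_t$ therefore has value $o'$ on the union and $o$ elsewhere.

Suppose (T1) fails, say with $oa\in R$ and $o'a\notin R$. Choose $b$ with $oab=o$, and use the program $o\,\Gamma_1ab\,\Gamma_2ab\cdots\Gamma_tab$. Outside the union its value is $o$. On the union the product leaves $R$ and never returns.

In both cases we accept the values other than $o$. For the last assertion, take the sets $S_i$ to be single points. $\square$

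## 4. The dichotomy

**Theorem 8.** *For every finite monoid $M$ and prime $p$, exactly one of the following holds.*

1. *$M$ is transparent. Every concept in $\mathcal C_n(M)$ is a decision list of constant degree. The class is learnable in polynomial time in the mistake-bound and PAC models, and has VC-dimension $n^{O(1)}$.*
2. *$M$ is not transparent. Programs of some constant degree compute all Boolean functions, and $\mathcal C_n(M)$ has VC-dimension $2^{n^{\Omega(1)}}$.*

**Proof.** The first case follows from Theorem 3 and Corollary 4. A mistake bound is also a bound on the VC-dimension, and an efficient mistake-bound learner gives an efficient PAC learner [12].

For the second case, take $k=\lfloor n^{1/D}\rfloor-1$. Map each $x\in\{0,1\}^k$ to the list of its multilinear monomials of degree at most $D$, padded to $n$ bits. A program of degree $D$ in $x$ is a program of degree 1 in these bits. By Theorem 7, the $2^k$ image points are shattered. $\square$

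The gap does not depend on our freedom to choose the accepting set. For a regular language $L$, let instructions yield words, and accept when their concatenation lies in $L$. Write $\mathcal C_n(L)$ for the concepts obtained with tests of degree at most 1.

**Corollary 9.** *If the syntactic monoid $M$ of $L$ is transparent, then $\mathcal C_n(L)$ is learnable on-line in polynomial time. Otherwise it has VC-dimension $2^{n^{\Omega(1)}}$.*

**Proof.** The first statement holds because $\mathcal C_n(L)\subseteq\mathcal C_n(M)$.

For the second, let $F\subseteq M$ be the image of $L$. By the definition of the syntactic monoid, $\Pi(x)$ is determined by the $|M|^2$ concepts "$u\,\Pi(x)\,v\in F$" with $u,v\in M$. Each of these lies in $\mathcal C_n(L)$. So on the $2^k$ points above, $\mathcal C_n(L)$ induces at least $2^{2^k/|M|^2}$ labelings. By Sauer's lemma its VC-dimension is $\Omega(2^k/k)$. $\square$

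Finally, suppose that the learner may use time polynomial in the length of the target program as well as in $n$. We use the assumption on Goldreich's generator [10] made by Daniely and Vardi [5]. It says that for every $s$ there are a constant $k$ and a predicate $Q$ on $k$ bits with the following property. For a random seed $z\in\{0,1\}^n$ and $n^s$ random public tuples $(i_1,\dots,i_k)$, no polynomial-time algorithm distinguishes the bits $Q(z_{i_1},\dots,z_{i_k})$ from random bits with advantage greater than $1/3$. The reduction below uses their encoding of tuples.

**Corollary 10.** *Suppose $M$ is not transparent. A PAC learner for $\mathcal C_n(M)$ with running time polynomial in $n$ and the program length would learn decision trees of depth $O(\log n)$ in polynomial time. Under the assumption above, no such learner exists.*

**Proof.** The accepting leaves of a depth-$k$ tree are at most $2^k$ disjoint sets, each defined by at most $k$ equations. Theorem 7 and the expansion into monomials give the first statement.

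For the second, encode a tuple by $k$ blocks of $n$ bits, with a single 1 in position $i_j$ of block $j$. Then $z_{i_j}$ is a linear form in block $j$. So $Q(z_{i_1},\dots,z_{i_k})$ is computed by a degree-1 program of length $2^{O(k)}$ on $(kn+1)^D$ variables.

Since $D$ does not depend on $k$, the learner needs at most $n^{s_0}$ examples for large $n$, with $s_0$ independent of $k$. Take $s>s_0$. Trained on the first $n^{s_0}$ output bits, the learner predicts the next with probability at least $0.9$. For random bits this probability is $1/2$, contradicting the assumption. $\square$

## References

[1] D.A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, *J. Comput. System Sci.* 38 (1989).

[2] D.A.M. Barrington, H. Straubing and D. Thérien, Non-uniform automata over groups, *Inform. and Comput.* 89 (1990).

[3] A. Blum, Rank-$r$ decision trees are a subclass of $r$-decision lists, *Inform. Process. Lett.* 42 (1992) 183–185.

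[4] N.H. Bshouty, C. Tamon and D.K. Wilson, On learning width two branching programs, *Inform. Process. Lett.* 65 (1998).

[5] A. Daniely and G. Vardi, From local pseudorandom generators to hardness of learning, in: *Proc. COLT* (2021).

[6] A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, *Inform. and Comput.* 82 (1989).

[7] R. Gavaldà, P. Tesson and D. Thérien, Learning expressions and programs over monoids, *Inform. and Comput.* 204 (2006).

[8] R. Gavaldà and D. Thérien, Algebraic characterizations of small classes of Boolean functions, in: *Proc. STACS* (2003).

[9] R. Gavaldà and D. Thérien, An algebraic perspective on Boolean function learning, in: *Proc. ALT* (2009).

[10] O. Goldreich, Candidate one-way functions based on expander graphs, ECCC Report TR00-090 (2000).

[11] D. Helmbold, R. Sloan and M.K. Warmuth, Learning nested differences of intersection-closed concept classes, *Machine Learning* 5 (1990).

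[12] N. Littlestone, Learning quickly when irrelevant attributes abound, *Machine Learning* 2 (1988); and From on-line to batch learning, in: *Proc. COLT* (1989).

[13] S. Margolis, M. Sapir and P. Weil, Closed subgroups in pro-V topologies and the extension problem for inverse automata, *Internat. J. Algebra Comput.* 11 (2001).

[14] J.-É. Pin, *Varieties of Formal Languages* (Plenum, 1986).

[15] R.L. Rivest, Learning decision lists, *Machine Learning* 2 (1987).

[16] P. Tesson and D. Thérien, The computing power of programs over finite monoids, ECCC Report TR01-005 (2001).
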